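# Sharp warm-start mixing times of Gibbs samplers for high-dimensional logistic regression with unknown prior variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the warm-start mixing times of the standard Gibbs samplers for Bayesian logistic regression with one unknown prior variance, when the data are generated from the model. Let $d$ be the number of coefficients, $K$ the prior covariance of the linear predictor at unit variance, and $N$ the sum of the squared off-diagonal entries of $K(I+K)^{-1}$. We assume that the diagonal of $K$ and the offsets are bounded, that $N\to\infty$, and that one of three spectral conditions holds. The centered, non-centered and interweaving samplers then mix in order $d/N$, $\operatorname{tr}K/N$ and $\min\{d,\operatorname{tr}K\}/N$ iterations, while a sampler based on latent utilities needs a bounded number. Corresponding bounds hold for Metropolis-within-Gibbs. No independent groups, sparsity or replicated observations are required. The main step is to prove that the posterior of the variance has width $N^{-1/2}$ and no bottleneck at that scale.

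## 1 Introduction

The speed of a Metropolis-within-Gibbs (MwG) scheme depends on the quality of its conditional updates and on the speed of the exact Gibbs sampler behind it. Ascolani, Roberts and Zanella [5] separated these two factors in general. They bounded the second one for hierarchical models with many independent groups, where the Bernstein–von Mises theorem describes the posterior of the hyperparameters.

Many models have no such groups, including high-dimensional regression and Gaussian process classification. With binary data their marginal likelihood is a single high-dimensional integral, to which the classical asymptotic theory does not apply. These are also the models in which the choice of parametrization matters most in practice [15, 16]. This paper obtains sharp mixing times for them when there is one unknown variance.

### 1.1 Motivating example: logistic regression with unknown prior variance

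Let $\sigma(x)=1/(1+e^{-x})$, let $X$ be an $n\times d$ matrix and let $b\in\mathbb R^n$ be a known offset. We consider the model

$$
Y_i\mid\theta\overset{\text{ind}}\sim\text{Bernoulli}(\sigma(\eta_i)),\qquad \eta=b+X\theta,\qquad \theta\mid t\sim\mathcal N(0,tI_d),\qquad t\sim p_0. \tag{1}
$$

A prior covariance $t\Sigma$ is covered by replacing $X$ with $X\Sigma^{1/2}$. With $b=0$ and an inverse Gamma prior, this is the model of [5, Section 7]. There, the conductance of MwG is bounded in terms of that of a two-dimensional Gibbs sampler. The latter is not estimated, and the parametrizations are compared by simulation.

Suppose that $b=0$ and that $X$ has independent $\mathcal N(0,1/d)$ entries, with $n\gg\sqrt d$ and $\log n\ll d$. For data generated from (1), Theorem 1 gives the following orders for the warm-start mixing times.

| Centered | Non-centered | Interweaving | Latent utilities |
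|---|---|---|---|
| $1+d^2/n^2$ | $n/d+d/n$ | $1+d/n$ | $1$ |

### 1.2 Objective and structure of the paper

We seek a rule of this kind for deterministic designs. Under the assumptions of Section 3.1, the rule is expressed through

$$
K=XX^\top,\qquad H=K(I+K)^{-1},\qquad N=\sum_{i\ne j}H_{ij}^2. \tag{2}
$$

For Gaussian observations, the information about $t$ is of order $\sum_{i,j}H_{ij}^2$. In (2) the diagonal is removed, because a single binary observation with zero offset says nothing about $t$. The difference can be large: in the example above with $n\ll d$, the two sums have orders $n$ and $n^2/d$.

Section 2 defines the samplers. Section 3 states the main results and gives examples. Section 4 presents the ingredients, chiefly a description of the posterior of $t$ (Theorem 3). Section 5 discusses limitations. The proofs are in the Appendix.

### 1.3 Related literature

The link between the speed of data augmentation and the ratio of complete to observed information is classical [20]. It underlies non-centering [16] and interweaving [23]. Rigorous dimension-free results in this spirit are available for independent groups [5, 6, 13]. For linear Gaussian inverse problems, [1] shows that the centered sampler slows down as the discretization is refined. Poor mixing in Gaussian process classification is documented empirically in [15].

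For binary regression, the mixing time bounds of [7, 14] take the prior covariance as known. With unknown variances, results such as [22] establish ergodicity for a fixed dataset. The comparison of MwG with exact Gibbs that we use is due to [5, 18].

On the statistical side, even consistency is delicate in logistic mixed models without independent groups; see [12] for crossed designs. We are not aware of published work giving the order of the mixing times for (1) without such groups.

## 2 Mixing times and coordinate-wise samplers

Write $\pi$ for the posterior given $Y$, and $\pi(s)$ for the posterior density of $t$ at $s$. For a $\pi$-invariant kernel $S$, let $T_{mix}(S,\epsilon,M)$ be the least $k$ such that $\|\nu S^k-\pi\|_{TV}<\epsilon$ for every $M$-warm start, that is, every probability measure $\nu\le M\pi$.

Given a variable $W$, let $P_W$ be the kernel that draws $W$ given $(t,\theta,Y)$ and then draws $(t,\theta)$ given $(W,Y)$. This kernel is reversible and positive semi-definite, with Dirichlet form $F\mapsto\mathbb E_\pi\operatorname{Var}_\pi(F\mid W)$. Thus $P_t$ is the exact update of $\theta$ and $P_\theta$ is the centered update of $t$. With $z=\theta/\sqrt t$, the kernel $P_z$ is the non-centered update.

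A further choice of $W$ comes from latent utilities [2, 11]. A logistic variable can be written as $\sqrt{D}\,Z$, where $Z$ is standard normal and $\sqrt D/2$ is an independent Kolmogorov variable [3]. All negative moments of $D$ are finite. Hence

$$
Y_i=\mathbf 1\{V_i>0\},\qquad V_i=\eta_i+\sqrt{D_i}\,Z_i,\qquad \tilde V_i:=V_i/\sqrt{D_i+tK_{ii}}. \tag{3}
$$

Let $P_{\rm u}$ denote $P_W$ with $W=(D,V)$ or $W=(D,\tilde V)$, as specified in Section 3.1. Given this $W$, the scalar $t$ has an explicit Gaussian likelihood, and $\theta$ is Gaussian given $t$.

The centered, non-centered, random-scan interweaving and latent-utility samplers are

$$
S_{\rm c}=\frac{P_t+P_\theta}2,\quad S_{\rm nc}=\frac{P_t+P_z}2,\quad S_{\rm iw}=\frac{P_t+P_\theta+P_z}3,\quad S_{\rm u}=\frac{P_t+P_{\rm u}}2. \tag{4}
$$

## 3 High-dimensional logistic regression

### 3.1 Statistical assumptions

We consider a sequence of models (1), indexed by $n$. The prior $p_0$ is a fixed, continuous and positive density on $(0,\infty)$. The triple $(t,\theta,Y)$ is generated from (1), and $O_P$ refers to this law. We write $A\asymp_P A'$ if both $A/A'$ and $A'/A$ are $O_P(1)$. Let $r(\lambda)$ be the number of eigenvalues of $K$ larger than $\lambda$.

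**(A1)** $N\to\infty$, and there is a constant $B\ge1$ with $K_{ii}\le B$ and $|b_i|\le B$ for all $i$.

**(A2)** One of the following holds.

- **(a)** $b=0$ and $\|K\|=O(1)$.
- **(b)** $\sum_iH_{ii}^2=O(N)$ and, for some $C$ and $\beta>1$, $\limsup_n r(\lambda)/N\le C\lambda^{-\beta}$ for all $\lambda\ge1$.
- **(c)** $\sum_iH_{ii}^2=O(N)$ and $\int_1^\infty\liminf_n\{r(\lambda)/N\}\,d\lambda=\infty$.

The sampler $S_{\rm u}$ uses $\tilde V$ in case (a), and $V$ in cases (b) and (c).

**Remark 1.** Let $\nu_i$ be the spectral measure of $K$ at the $i$-th basis vector, and let $h(\lambda)=\lambda/(1+\lambda)$. For any functions $f,g$,

$$
\sum_{j\ne i}f(K)_{ij}\,g(K)_{ij}=\operatorname{Cov}_{\nu_i}(f,g),\qquad\text{so that}\qquad N=\sum_i\operatorname{Var}_{\nu_i}(h). \tag{5}
$$

If $\|K\|=O(1)$, this gives $N\asymp\sum_{i\ne j}K_{ij}^2$. In general $\nu_i([0,2B])\ge1/2$, so $N\gtrsim r(4B)$. Also $N\le\|H\|_F^2\le\min\{d,\operatorname{tr}K\}$.

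### 3.2 Mixing times of Gibbs and MwG schemes

**Theorem 1.** *Under (A1) and (A2), for every $M\ge2$ and $\epsilon\in(0,1/2)$,*

$$
T_{mix}(S_{\rm c},\epsilon,M)\asymp_P\frac dN,\qquad T_{mix}(S_{\rm nc},\epsilon,M)\asymp_P\frac{\operatorname{tr}K}N,
$$

$$
T_{mix}(S_{\rm iw},\epsilon,M)\asymp_P\frac{\min\{d,\operatorname{tr}K\}}N,\qquad T_{mix}(S_{\rm u},\epsilon,M)\asymp_P1.
$$

In practice the update of $\theta$ is not exact. The next result covers this.

**Theorem 2.** *Consider the setting of Theorem 1.*

1. *Let $\gamma_n\in(0,1]$. Replace $P_t$ by a reversible, positive semi-definite update of $\theta$ given $t$. Suppose that, for each compact $\mathcal T\subset(0,\infty)$, its conditional spectral gap is at least $c_{\mathcal T}\gamma_n$ for all $t\in\mathcal T$, where $c_{\mathcal T}>0$. Then the four upper bounds hold with an extra factor $1/\gamma_n$.*
2. *The lower bounds for $S_{\rm c}$, $S_{\rm nc}$ and $S_{\rm iw}$ remain valid if each $P_W$ in (4) is replaced by any $\pi$-reversible kernel that leaves $W$ unchanged.*

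For random walk Metropolis with proposal variance of order $\{d(1/t+\|K\|/4)\}^{-1}$, one can take $\gamma_n=1/\{d(1+\|K\|)\}$ by [4]. For the Gaussian design with $n\asymp d$, the resulting MwG scheme therefore mixes from warm starts in $O_P(d)$ iterations.

### 3.3 Examples

**Gaussian designs.** In the setting of Section 1.1, standard random matrix bounds give the following with probability tending to one.

- We have $\max_iK_{ii}\le2$ and $\operatorname{tr}K\asymp n$.
- If $n=O(d)$, then $\|K\|=O(1)$ and $N\asymp n^2/d$, so (a) holds. If $n\asymp d$, then (b) holds too.
- If $n/d\to\infty$, all $d$ nonzero eigenvalues diverge. Then $N\asymp d$ by Remark 1, and (c) holds.

Arguing along subsequences gives the table in Section 1.1.

**Power-law spectra.** Suppose that the bounds in (A1) hold and that the eigenvalues satisfy $\lambda_k\asymp(m/k)^\alpha$ for $k\le\min\{n,d\}$. Let $\alpha>1/2$, $m\le\min\{n,d\}$ and $m\to\infty$. Then $\|H\|_F^2\asymp r(4B)\asymp m$, so $N\asymp m$. Condition (b) holds if $\alpha<1$, and (c) holds if $\alpha\ge1$. Nothing more is required of the eigenvectors.

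**Gaussian process classification.** In the previous example take $d=n$ and $\lambda_k\asymp nk^{-\alpha}$ with $\alpha>1$. Then $N\asymp n^{1/\alpha}$ and $\operatorname{tr}K\asymp n$. The centered, non-centered and interweaving samplers all need order $n^{1-1/\alpha}$ iterations, whereas $S_{\rm u}$ needs order one. For Brownian motion on a regular grid of $[0,1]$, the ratio is $\sqrt n$.

**Remark 2.** Assumption (A2) cannot simply be dropped. Suppose that $K$ contains an identity block of size $n-o(n)$, on which $b_i=1$. The average of these $Y_i$ estimates $\mathbb E\sigma(1+\sqrt tZ)$, whose derivative in $t$ is negative. Then $t$ is estimable at rate $n^{-1/2}$ although $N=o(n)$, so $N$ no longer measures the information.

## 4 Auxiliary results

### 4.1 The posterior of the variance

**Theorem 3.** *Assume (A1) and (A2), and let $\bar t$ be the posterior median of $t$. Then:*

1. *$\sqrt N\,|t-\bar t|=O_P(1)$.*
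2. *For every $x>0$, $\ \sup\{\sqrt N/\pi(s):|s-\bar t|\le x/\sqrt N\}=O_P(1)$.*
3. *$\lim_{x\to0}\limsup_n\mathbb P(\sqrt N\,|t-\bar t|\le x)=0$.*

Part 1 is the main difficulty. The natural approach is to estimate $t$ from correlations between residuals, after estimating the large-scale part of $\eta$. That nuisance can have dimension much larger than $\sqrt N$, and plugging in an estimate of it can create a bias exceeding the target accuracy.

We instead compare two posterior draws. Each has, jointly with $Y$, the law of the true parameters (the Nishimori identity), so an estimating equation is exactly unbiased at both. We couple the draws by optimal transport, so that their nuisances differ by order $1+\sqrt N|t-t'|$ in a weighted norm. We then use an equation that is orthogonal to the nuisance, in the sense of Neyman, and monotone in $t$.

**Remark 3.** Suppose that $\hat t$ satisfies $\sqrt N(\hat t-t)=O_P(1)$. Draw $t$ uniformly from $[\hat t,\hat t+N^{-1/2}]$, and then $\theta$ from its log-concave conditional. By part 2, this start is $O_P(1)$-warm.

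### 4.2 Conditional information and mixing

The upper bounds rest on a Hardy-type argument, which gives a weak Poincaré inequality in the sense of [19]. Fix $Y$. Let $\mathcal J(s)$ be the Fisher information of the family $\pi(dW\mid t=s)$. Assume that expectations of bounded functions under this family can be differentiated under the integral sign, as is the case for the choices of $W$ in Section 2.

**Proposition 1.** *Let $\mathcal I$ be an interval and $\varrho=\int_{\mathcal I}\mathcal J(s)\pi(s)^{-1}ds$. Let $S$ be a mixture of reversible, positive semi-definite kernels. Suppose that it gives weight at least $1/3$ to $P_W$, and weight at least $1/3$ to an update of $\theta$ whose conditional spectral gap is at least $\gamma\in(0,1]$ for $t\in\mathcal I$. Then, for every $M$-warm $\nu$,*

$$
\|\nu S^k-\pi\|_{TV}^2\le M^2\exp\Big\{-\frac{k\gamma}{45(1+\varrho)}\Big\}+M^2\pi(t\notin\mathcal I).
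$$

The lower bounds use the following estimate on the size of the steps.

**Lemma 1.** *Assume (A1). Let $[t]$ be the projection of $t$ onto a compact interval $\mathcal T\subset(0,\infty)$. Then*

$$
\mathbb E_\pi\operatorname{Var}_\pi([t]\mid\theta)=O_P(1/d),\qquad \mathbb E_\pi\operatorname{Var}_\pi([t]\mid z)=O_P(1/\operatorname{tr}K).
$$

## 5 Discussion

Under our assumptions, the choice of parametrization can be made before seeing the responses. Centering is faster when $\operatorname{tr}K\gg d$, and non-centering is faster when $\operatorname{tr}K\ll d$. When both quantities are much larger than $N$, neither choice nor their combination is dimension-free. The sampler $S_{\rm u}$ then still is, although each of its iterations requires Gaussian linear algebra and is more expensive.

The results are limited to one variance parameter, warm starts, and data generated from the model with $t$ drawn from the prior. Assumption (A2) leaves out designs in which the diagonal of $H$ dominates, unless they satisfy (a). It also leaves out eigenvalue tails between (b) and (c), such as $r(\lambda)/N\sim1/(\lambda\log^2\lambda)$. We do not know whether this last exclusion is necessary.

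## References

1. S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos and A. M. Stuart (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. arXiv:1311.1138.
2. J. H. Albert and S. Chib (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88.
3. D. F. Andrews and C. L. Mallows (1974). Scale mixtures of normal distributions. *J. R. Stat. Soc. B* 36.
4. C. Andrieu, A. Lee, S. Power and A. Q. Wang (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* 34.
5. F. Ascolani, G. O. Roberts and G. Zanella (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.
6. F. Ascolani and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.
7. F. Ascolani and G. Zanella (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
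8. K. Ball (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
9. S. Boucheron, O. Bousquet, G. Lugosi and P. Massart (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.
10. D. Cordero-Erausquin (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* 69.
11. C. C. Holmes and L. Held (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Anal.* 1.
12. J. Jiang (2013). The subset argument and consistency of MLE in GLMM. *Ann. Statist.* 41.
13. K. Kamatani (2014). Local consistency of Markov chain Monte Carlo methods. *Ann. Inst. Statist. Math.* 66.
14. H. Lee and K. Zhang (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
15. I. Murray and R. P. Adams (2010). Slice sampling covariance hyperparameters of latent Gaussian models. arXiv:1006.0868.
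16. O. Papaspiliopoulos, G. O. Roberts and M. Sköld (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22.
17. G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
18. Q. Qin, N. Ju and G. Wang (2025). Spectral gap bounds for reversible hybrid Gibbs chains. *Ann. Statist.* 53.
19. M. Röckner and F.-Y. Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.
20. S. K. Sahu and G. O. Roberts (1999). On convergence of the EM algorithm and the Gibbs sampler. *Stat. Comput.* 9.
21. A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.
22. X. Wang and V. Roy (2017). Analysis of the Pólya-Gamma block Gibbs sampler for Bayesian logistic linear mixed models. arXiv:1708.00100.
23. Y. Yu and X.-L. Meng (2011). To center or not to center: that is not the question. *J. Comput. Graph. Statist.* 20.

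## Appendix A Proofs

### A.1 Notation and known inequalities

Fix $\mathcal T=[t_-,t_+]\subset(0,\infty)$. In Sections A.2 and A.3, moments and $O_P$ statements are taken on the event that the variance parameters lie in $\mathcal T$. This suffices, since $p_0(\mathcal T)$ can be made arbitrarily close to one. Implicit constants may depend on the assumptions, on $\mathcal T$ and on the order of a moment.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\ell$ for the $L^\ell$ norm, and $\circ$ for the entrywise product. For $\lambda\ge1$, let $\Pi_\lambda$ be the spectral projector of $K$ on $(\lambda,\infty)$ and let $L_\lambda=K(I-\Pi_\lambda)$. Put $h_i=|He_i|\le1$. In cases (b) and (c),

$$
\sum_ih_i^2\lesssim N,\qquad r(1)\lesssim N,\qquad |L_\lambda e_i|\le2\lambda h_i,\qquad(\Pi_\lambda)_{ii}\le B/\lambda. \tag{6}
$$

Let $\zeta$ be the projection of $\theta$ on the eigenvectors of $X^\top X$ with eigenvalue larger than one.

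We use four known results.

- **(T1)** [10, Proposition 1.1] Let $\nu\propto e^{-\Phi}$ with $\Phi$ smooth and convex. For any $\nu'$ there is a coupling $x\sim\nu$, $x'\sim\nu'$ with $\mathbb E[\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle]\le \mathrm{KL}(\nu'\|\nu)$.
- **(T2)** For $\ell\ge2$, $\|f-\mathbb Ef\|_\ell\le C_\ell\||\nabla f|\|_\ell$. This holds for a standard Gaussian vector [17]. It also holds for independent Bernoulli variables [9], where $\nabla_if$ is the difference between the values at $y_i=1$ and $y_i=0$.
- **(T3)** [21, Theorem 2.6.7] Consider a family of vectors with envelope $F$ whose subgraphs have VC dimension at most $v\ge1$. For $0<x<1$, it can be covered by $(C/x)^{Cv}$ Euclidean balls of radius $x|F|$.
- **(T4)** (Schur) For vectors $\alpha_i,\alpha_j'$ in a Hilbert space, the matrix $(E_{ij}\langle\alpha_i,\alpha'_j\rangle)$ has norm at most $\|E\|\max_i|\alpha_i|\max_j|\alpha'_j|$.

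### A.2 Preliminary lemmas

**Lemma 2.** *Let $U=(D,\tilde V)$ in case (a), and $U=(D,V,\zeta)$ in cases (b) and (c). Let $f_s$ be the density of $U$ given $t=s$. Its Fisher information is $O(N)$ on $\mathcal T$. Moreover, there is $\Xi(t,Y)\ge0$ with $\mathbb E[\Xi\mid t]\lesssim1$ such that*

$$
\mathbb E[\log(f_t/f_s)(U)\mid t,Y]\le\{1+N(t-s)^2\}\,\Xi(t,Y)\qquad\text{for all }s,t\in\mathcal T. \tag{7}
$$

*Proof.* Given $D$, a fixed affine transformation of the rest of $U$ has law $\mathcal N(0,\Gamma_t)$. We first find a matrix $\Gamma_*$ and a number $N_D$, both depending on $D$, such that for all $s\in\mathcal T$

$$
\Gamma_s\succeq\Gamma_*,\qquad\|\Gamma_*^{-1/2}(\partial_s^k\Gamma_s)\Gamma_*^{-1/2}\|_F^2\le N_D\quad(k=1,2),\qquad\mathbb EN_D\lesssim N.
$$

In cases (b) and (c), the vector $(\zeta,V-b-X\zeta)$ has covariance $\operatorname{diag}(sI_{r(1)},D+sL_1)$. Take $\Gamma_*=\operatorname{diag}(t_-I,D)$ and use (6).

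In case (a), the covariance of $\tilde V$ has unit diagonal and dominates $\Gamma_*=\operatorname{diag}\{D_i/(D_i+t_+B)\}$. The first two derivatives of its off-diagonal entries are $O(|K_{ij}|/\sqrt{D_iD_j})$. Use $\sum_{i\neq j}K_{ij}^2\asymp N$ and the negative moments of $D_i$.

The Fisher information is therefore at most $\mathbb EN_D/2$. Now let $Z$ be the standardized Gaussian vector, and let $E_s=\Gamma_t^{-1/2}(\Gamma_s-\Gamma_t)\Gamma_t^{-1/2}$. We have $\log\det(I+E)\le\operatorname{tr}E$ and $(I+E)^{-1}=I-E+E(I+E)^{-1}E$. Hence

$$
2\log(f_t/f_s)\le(\operatorname{tr}E_s-Z^\top E_sZ)+|\Gamma_*^{-1/2}(\Gamma_s-\Gamma_t)\Gamma_t^{-1/2}Z|^2.
$$

The scalar in parentheses and the vector in the last term both vanish at $s=t$. Given $D$, their first two $s$-derivatives have $L^2$ norm $O(\sqrt{N_D})$. So their Lipschitz constants on $\mathcal T$ also have $L^2$ norm $O(\sqrt{N_D})$. Take expectations given $(t,Y)$ and use $\sqrt N|t-s|\le1+N(t-s)^2$. ∎

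From now on, $t$ and $t'$ are independent posterior draws given $Y$, and $\Delta=|t-t'|+N^{-1/2}$.

**Lemma 3.** *In cases (b) and (c), there are $\theta,\theta'$ such that $(t,\theta,Y)$ and $(t',\theta',Y)$ both have law (1) and, with $\delta=X(\zeta'-\zeta)$,*

$$
|\zeta'-\zeta|^2+\sum_i\delta_i^2/G_i=O_P(\Delta^2N). \tag{8}
$$

*Here $G_i=e^{|\eta_i|}(2+|\delta_i|)$ satisfies $\|G_i\|_\ell\lesssim1$ for every $\ell$.*

*Proof.* Condition on $(Y,t,t')$, and let $\pi_s$ be the law of $\theta$ given $Y$ and variance $s$. Since $Y$ is a function of $U$, the normalizing constants cancel in the symmetrized divergence between the laws of $U$ given $(t,Y)$ and given $(t',Y)$. By (7), that divergence is at most

$$
\Delta^2N\{\Xi(t,Y)+\Xi(t',Y)\}=O_P(\Delta^2N).
$$

Put $\nu'=\pi_{t'}(d\zeta)\,\pi_t(d\theta\mid\zeta)$. By data processing, the same bound holds for $\mathrm{KL}(\nu'\|\pi_t)$.

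Let $\varphi(y)=y^2/(2+|y|)$. Since $\sigma'(x+y)\ge e^{-|x|-|y|}/4$, the first-order Taylor remainder of $\log(1+e^x)$ at increment $y$ is at least $e^{-|x|}\varphi(y)/4$. By (T1) and Markov's inequality, there are $\theta\sim\pi_t$ and $\theta''\sim\nu'$ with

$$
|\theta''-\theta|^2+\sum_ie^{-|\eta_i|}\varphi\big((X(\theta''-\theta))_i\big)=O_P(\Delta^2N).
$$

Let $\zeta'$ be the $\zeta$-component of $\theta''$, and draw $\theta'\sim\pi_{t'}(\cdot\mid\zeta')$. We have $|X(\theta''-\theta)-\delta|\le|\theta''-\theta|$ and $\varphi(x+y)\le4\varphi(x)+4y^2$. This gives (8).

The moment bound holds because $\eta_i$, $(X\zeta)_i$ and $(X\zeta')_i$ are each Gaussian, with bounded mean and variance, given the relevant variance parameter. ∎

By Cauchy–Schwarz, every random vector $y$ satisfies

$$
|\langle y,\delta\rangle|\le O_P(\Delta\sqrt N)\Big(\sum_iG_iy_i^2\Big)^{1/2},\qquad\mathbb E\sum_iG_iy_i^2\lesssim\sum_i\|y_i\|_4^2. \tag{9}
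$$

Now fix a threshold $\Lambda\ge1$. Write $\Pi=\Pi_\Lambda$, $L=L_\Lambda$, $r=r(\Lambda)$ and $\mu=b+\Pi X\theta$. Then $\eta=\mu+\sqrt t\,\xi$, where $\xi\sim\mathcal N(0,L)$ is independent of $(\mu,t)$. Let $\mathbb E_\mu$ denote expectation given $(\mu,t)$, and set $p=\mathbb E_\mu Y$ and $R=Y-p$. Primes denote the same objects for the second draw.

**Lemma 4.** *The following hold under $\mathbb E_\mu$, uniformly in $\mu\in\mathbb R^n$ and $t\in\mathcal T$, for any vector $w$, function $f$ and matrix $E$.*

1. *$\langle w,R\rangle$ is sub-Gaussian with variance proxy $C\Lambda|w|^2$.*
2. *$\|f(Y)-\mathbb E_\mu f\|_\ell\lesssim\sqrt\Lambda\,\||\nabla f(Y)|\|_\ell$ for $\ell\ge2$.*
3. *$\mathbb E_\mu|ER|^2\lesssim\lambda\|E\|_F^2+\|E\|^2\operatorname{tr}(L-L_\lambda)$ for $1\le\lambda\le\Lambda$.*
4. *$\||ER|\|_4^2\lesssim\mathbb E_\mu|ER|^2+\|E\|_F^2+\Lambda\|E\|^2$.*

*Proof.* Condition first on $\eta$, and note that $\partial_{\eta_i}\mathbb E[f\mid\eta]=\sigma'(\eta_i)\mathbb E[\nabla_if\mid\eta]$. Part 1 follows from Hoeffding's lemma and Gaussian concentration. Part 2 follows from the two forms of (T2).

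With $J=\operatorname{diag}\sigma'(\eta)$, the Gaussian Poincaré inequality gives $\mathbb E_\mu|ER|^2\le\|E\|_F^2+t\,\mathbb E_\mu\operatorname{tr}(EJLJE^\top)$. Splitting $L=L_\lambda+(L-L_\lambda)$ proves part 3.

For part 4, apply part 2 with $\ell=2$ to $f=|ER|^2$, for which $|\nabla f|\le\|E\|(2|ER|+\|E\|_F)$. ∎

We next vary the variance while holding the means of $Y$ fixed. For $q\in(0,1)^n$ and $s\in\mathcal T$, let $\eta_i=m_i+\sqrt s\,\xi_i$, where $m_i$ is chosen so that $\mathbb E\sigma(\eta_i)=q_i$. Define

$$
a_i=\mathbb E\sigma'(\eta_i),\qquad g_i(q_i,s)=\sqrt s\,a_i,\qquad C_{ij}(q,s)=\operatorname{Cov}(\sigma(\eta_i),\sigma(\eta_j))\quad(i\ne j).
$$

Define $\eta^\rho$ in the same way from $\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$.

**Lemma 5.** *Parts 1 and 2 hold uniformly for $q_i,q_j$ in a compact subset of $(0,1)$. Part 3 holds uniformly for $q_i\in(0,1)$.*

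1. *$C_{ij}$ is $L_{ij}$ times a function of $(q_i,q_j,s)$ that is bounded together with its derivatives of each order. Moreover,*
$$C_{ij}=L_{ij}g_ig_j+L_{ij}^2\Omega_{ij},\qquad\Omega_{ij}=s^2\int_0^1(1-\rho)\,\mathbb E[\sigma''(\eta_i)\sigma''(\eta_j^\rho)]\,d\rho.$$
2. *$L_{ij}\,\partial_sC_{ij}\gtrsim L_{ij}^2$.*
3. *$\partial_s\log g_i\asymp1$.*

*Proof.* By the implicit function theorem, $m_i$ is a smooth function of $(q_i,sL_{ii})$. By Gaussian integration by parts, the $k$-th derivative in $\rho$ of $\mathbb E[\sigma(\eta_i)\sigma(\eta_j^\rho)]$ is $(sL_{ij})^k\,\mathbb E[\sigma^{(k)}(\eta_i)\sigma^{(k)}(\eta_j^\rho)]$. Taylor's formula gives part 1.

The other parts are immediate if $L_{ii}=0$. Otherwise write $\xi_i=\sqrt{L_{ii}}Z$, and let a tilde refer to the law of $Z$ tilted by $\sigma'(\eta_i)$. Since $q_i$ is held fixed,

$$
\partial_s\sigma(\eta_i)=\sigma'(\eta_i)\sqrt{L_{ii}}\,(Z-\tilde{\mathbb E}Z)/(2\sqrt s).
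$$

The derivative of $\mathbb E[\sigma(\eta_j)\mid Z]$ in $Z$ is $L_{ij}\sqrt{s/L_{ii}}\,\mathbb E[\sigma'(\eta_j)\mid Z]$. Hence $\partial_sC_{ij}$ is the sum of

$$
\frac{a_iL_{ij}}2\,\widetilde{\operatorname{Cov}}\Big(Z,\int_0^Z\mathbb E[\sigma'(\eta_j)\mid Z=x]\,dx\Big)
$$

and the same term with $i$ and $j$ exchanged. The integrand is positive. On $[-1,1]$, both the integrand and the tilted density are bounded below. The covariance is therefore bounded below, which proves part 2.

Finally, $\sqrt{L_{ii}}\,g_i=\mathbb E[Z\sigma(\eta_i)]$, so $\partial_s\log g_i=\widetilde{\operatorname{Var}}(Z)/(2s)$. The tilted potential has second derivative in $[1,1+sB/2]$. By the Cramér–Rao and Brascamp–Lieb inequalities, the variance lies in $[(1+sB/2)^{-1},1]$. ∎

### A.3 Proof of Theorem 3

The main claim is

$$
\sqrt N\,|t-t'|=O_P(1). \tag{10}
$$

We first deduce the theorem from it. Part 1 follows from $\mathbb P(|t-\bar t|>x)\le2\mathbb P(|t-t'|>x)$.

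The ratio of the marginal likelihoods at $s$ and $t$ is $\mathbb E[(f_s/f_t)(U)\mid t,Y]$. By Jensen's inequality and (7),

$$
\pi(s)\gtrsim\pi(t)\exp\big[-\{1+N(t-s)^2\}\Xi(t,Y)\big],\qquad s,t\in\mathcal T. \tag{11}
$$

For all $x,y>0$ we have $\mathbb P(|t-\bar t|\le x/\sqrt N,\ \pi(t)\le y\sqrt N)\le2xy$. Together with part 1, this gives $\sqrt N/\pi(t)=O_P(1)$, and (11) then gives part 2. Integrating (11) over $|s-t|\le N^{-1/2}$ shows that $\pi(t)=O_P(\sqrt N)$. The same probability bound then gives part 3.

It remains to prove (10). If it failed, there would be a subsequence and $x_n\to\infty$ along which $\mathbb P(\sqrt N\Delta>x_n)$ stays bounded away from zero. It therefore suffices to prove $\sqrt N\Delta=O_P(\Lambda^C)$ along a further subsequence, for a sequence $\Lambda=\Lambda_n\to\infty$ that can be taken as slow as we wish.

#### Case (a)

Take a constant $\Lambda\ge\max\{1,\|K\|\}$. Then $L=K$, $\mu=0$ and $p_i=1/2$. The statistic $\sum_{i\ne j}K_{ij}R_iR_j$ depends only on $Y$. By Lemma 4 and Remark 1, its variance given $t$ is $O(N)$. By Lemma 5(2), its mean has $t$-derivative at least $cN$. Comparing the two draws gives $N|t-t'|=O_P(\sqrt N)$.

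#### Case (c)

For each eigenvalue $\lambda_k>1$, let $u_k$ be the unit eigenvector of $K$ and $\theta_k$ the corresponding coordinate of $\theta$. Put $w_k=\min\{\lambda_k,\Lambda\}$ and $w=\sum_kw_k$. Since $w\ge\int_1^\Lambda r(\lambda)\,d\lambda$, Fatou's lemma gives $w/N\to\infty$.

We have $\sum_kw_k\theta_k^2=tw+O_P(\sqrt{\Lambda w})$, and likewise for the second draw. The difference of the two sums is $\langle y,\delta\rangle$, where

$$
y=\sum_kw_k\lambda_k^{-1/2}(\theta_k+\theta_k')u_k,\qquad\sum_i\|y_i\|_4^2\lesssim\sum_kw_k^2/\lambda_k\le w.
$$

By (9), $|t-t'|=O_P(\sqrt{\Lambda/w}+\Delta\sqrt{N/w})$. The second term is $o_P(\Delta)$, so $\sqrt N\Delta=O_P(\sqrt\Lambda)$.

#### Case (b)

We may assume $\beta<2$. Take $\Lambda$ slow enough that $\Lambda=N^{o(1)}$ and $r(\lambda)\lesssim N\lambda^{-\beta}$ on $[1,\Lambda]$. Then, for $1\le\lambda\le\Lambda$,

$$
\Lambda r\lesssim N\Lambda^{1-\beta}=o(N),\qquad\operatorname{tr}(L-L_\lambda)\lesssim N\lambda^{1-\beta},\qquad\sum_iL_{ii}^2\lesssim N. \tag{12}
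$$

The last bound follows from $\sum_iL_{ii}^2\le2\|L_1\|_F^2+2B\operatorname{tr}(L-L_1)$. Splitting $L$ at $\lambda$ also gives, for any matrix $E$,

$$
|\operatorname{tr}(EL)|\lesssim\lambda\sqrt N\,\|E\|_F+\lambda^{1-\beta}N\|E\|. \tag{13}
$$

**Step 1: a quadratic statistic.** Let $\bar H=h(L)$. Since $\|H-\bar H\|_F^2\le r=o(N)$, we have $\sum_{i\ne j}\bar H_{ij}^2\sim N$. Along a subsequence, one of the following holds.

- *Strong pairs:* $\sum_{i\ne j}\bar H_{ij}^2L_{ij}^2\gtrsim N$. Put $A^+=\bar H\circ\bar H\circ L/B$.
- *Weak pairs:* $\sum_{i\ne j}\bar H_{ij}^2L_{ij}^2=o(N)$. Put $A^+=\bar H$.

In both cases $0\preceq A^+\preceq I$ and $|A^+e_i|\le h_i$. Let $A$ be $A^+$ with its diagonal removed, so that $\|A\|\le1$.

Let $\kappa:(0,1)\to[0,1]$ be smooth, compactly supported and equal to one on $[\alpha,1-\alpha]$. Constants may now depend on $\kappa$, unless stated otherwise. For $\tau\in\mathcal T^2$, define

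$$
\chi_i(q_i)=\frac{\kappa(q_i)}{g_i(q_i,\tau_1)+g_i(q_i,\tau_2)},\qquad x(q)=\chi\circ(Y-q),
$$

$$
Q(q)=x(q)^\top Ax(q),\qquad\bar Q(q,s)=\sum_{i\ne j}A_{ij}\chi_i\chi_jC_{ij}(q,s).
$$

Then $\mathbb E_\mu Q(p)=\bar Q(p,t)$. Lemma 4 and (12) give

$$
|Ax(p)|=O_P(\sqrt N),\qquad Q(p)-\bar Q(p,t)=O_P(\sqrt{\Lambda N}), \tag{14}
$$

and the same holds for $(p',t')$.

These bounds are uniform in $\tau$. Indeed,

$$
\sup_{\mathcal T^2}|f|\lesssim\int_{\mathcal T^2}(|f|+|\partial_1f|+|\partial_2f|+|\partial_1\partial_2f|),
$$

and differentiating in $\tau$ only replaces bounded coefficients by other bounded coefficients. We use this device for every supremum in $\tau$ below.

**Step 2: monotonicity.** We show that, with probability as close to one as desired if $\alpha$ and $c>0$ are small and $n$ is large,

$$
\frac{\bar Q(p,\tau_1)-\bar Q(p,\tau_2)}{\tau_1-\tau_2}\ge cN\qquad\text{for all }\tau_1\ne\tau_2. \tag{15}
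$$

The same then holds for $p'$. Write $\kappa_i=\kappa(p_i)$. Since the $\mu_i$ have bounded moments, $\max_i\mathbb P(\kappa_i\ne1)\to0$ as $\alpha\to0$, uniformly in $n$.

For strong pairs, Lemma 5(2) shows that every term of the quotient is nonnegative. The term is $\gtrsim\bar H_{ij}^2L_{ij}^2$ when $\kappa_i=\kappa_j=1$. Markov's inequality gives (15).

For weak pairs, Lemma 5(1) shows that the quotient equals

$$
\sum_{i,j}\vartheta_i\kappa_i\kappa_jA_{ij}L_{ij}+\sum_{i\ne j}A_{ij}L_{ij}^2\chi_i\chi_j\bar\Omega_{ij},\qquad\vartheta_i=\frac{g_i(p_i,\tau_1)-g_i(p_i,\tau_2)}{(\tau_1-\tau_2)\{g_i(p_i,\tau_1)+g_i(p_i,\tau_2)\}}.
$$

Here $\bar\Omega$ is the average of $\partial_s\Omega$ between $\tau_1$ and $\tau_2$. By Lemma 5(3), $\vartheta_i\asymp1$ with constants independent of $\kappa$.

Apply (5) to $L$. Since $h$ is increasing and 1-Lipschitz,

$$
\sum_jA_{ij}L_{ij}=\operatorname{Cov}(h(\lambda),\lambda)\ge\operatorname{Var}h(\lambda)=\sum_{j\ne i}\bar H_{ij}^2.
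$$

So the first sum, without the factors $\kappa_i\kappa_j$, is at least $c_0N$, with $c_0$ independent of $\kappa$. Restoring these factors changes it by $\operatorname{tr}(EL)$, where $\|E\|\lesssim1$ and $\|E\|_F^2\lesssim\sum_ih_i^2\mathbf 1\{\kappa_i\ne1\}$. These constants are also independent of $\kappa$. In (13), take $\lambda$ large and then $\alpha$ small. The change is then at most $c_0N/2$ with the required probability.

The second sum is $\operatorname{tr}(E'L)$, with $E'_{ij}=A_{ij}L_{ij}\chi_i\chi_j\bar\Omega_{ij}$. The weak-pair condition gives $\|E'\|_F^2=o(N)$. Also, $\chi_i\chi_j\partial_s\Omega_{ij}$ is a sum of three inner products of vectors bounded in $L^2$, so $\|E'\|\lesssim1$ by (T4). By (13), the second sum is $o(N)$. This proves (15).

From now on we take $\tau=(t,t')$ and work on the event that (15) holds for $p$ and $p'$.

**Step 3: the means agree.** We show that $|p'-p|^2=o_P(N)$. Let $\Psi(x,w)=\mathbb E\sigma(x+\sqrt wZ)$ and $\phi(x,w)=\operatorname{logit}\Psi(x,w)-x$. We have $\mathbb E\sigma'\le\Psi(1-\Psi)$ and $|\sigma''|\le\sigma'$. Hence $\phi$ is nonincreasing in $x$, $|\partial_w\phi|\le1/2$, and $\phi(x,0)=0$.

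Let $\mathcal F$ be the family of vectors $(\phi(m_i,sL_{ii}))_i$ with $m\in b+\operatorname{range}\Pi$ and $s\in\mathcal T$. By (12), its envelope has norm $O(\sqrt N)$, and its members are $O(\sqrt N)$-Lipschitz in $s$. For fixed $s$, membership in a subgraph is a threshold condition on $m_i$, so the VC dimension is at most $r+1$. By (T3), Lemma 4(1) and Dudley's entropy bound,

$$
\sup_{f\in\mathcal F}|\langle f,R\rangle|=O_P\big(\sqrt{\Lambda(r+1)N}\big)=o_P(N).
$$

Next, $\mu'-\mu=\Pi\delta$ and $\|(\Pi R)_k\|_4^2\lesssim\Lambda\Pi_{kk}$. By (9), $\langle\mu'-\mu,R\rangle=O_P(\sqrt{N\Lambda r})=o_P(N)$. Both bounds also hold for $R'$. Since $p'-p=R-R'$,

$$
4|p'-p|^2\le\langle\operatorname{logit}p'-\operatorname{logit}p,\ R-R'\rangle=o_P(N).
$$

**Step 4: consistency.** We have $|x(p')-x(p)|\lesssim|p'-p|$. By (14) and Step 3, $Q(p')-Q(p)=o_P(N)$. Moreover,

$$
\partial_{q_i}\bar Q(q,t)=2\operatorname{Cov}\Big(\partial_{q_i}\{\chi_i\sigma(\eta_i)\},\ \sum_jA_{ij}\chi_j\sigma(\eta_j)\Big).
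$$

The first argument is bounded. By Lemma 4(3) and (12), $|\nabla_q\bar Q|\lesssim\sqrt N$ for every $q$. Hence $\bar Q(p',t)-\bar Q(p,t)=o_P(N)$.

Combining these bounds with (14) gives $\bar Q(p',t)-\bar Q(p',t')=o_P(N)$. By (15), $\Delta\to0$ in probability.

**Step 5: the rate.** The variable $\Delta$ does not depend on $\Lambda$. We may therefore slow $\Lambda$ down so that $\Lambda^C\Delta\to0$ in probability for every $C$, and repeat Steps 1 and 2 with this $\Lambda$. We use only (8) and the moment bounds on $G_i$, which treat the two draws symmetrically. So it suffices to consider the event $t'\le t$.

We orthogonalize the statistic. With $\eta$ and $a_i$ evaluated at $(q,\tau_1)$, put

$$
c_i(q)=2\sum_jA_{ij}\chi_i\chi_j\,\partial_{q_i}C_{ij}(q,\tau_1)=2\sum_jA_{ij}\operatorname{Cov}\Big(\frac{\chi_i\sigma'(\eta_i)}{a_i},\ \chi_j\sigma(\eta_j)\Big),
$$

$$
F(q,s)=Q(q)-\bar Q(q,s)-\langle c(q),Y-q\rangle.
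$$

We have $|c_i|\lesssim\sum_j|A_{ij}L_{ij}|\le2\Lambda h_i^2$. So $F(p,t)$ and $F(p',t')$ are both $O_P(\Lambda^C\sqrt N)$. By (15) for $p'$,

$$
cN(t-t')\le F(p',t')-F(p',t)=O_P(\Lambda^C\sqrt N)-\{F(p',t)-F(p,t)\}. \tag{16}
$$

*The gradient.* Write $x=x(p)$, $J_{ij}=\partial_jc_i(p)$ and $\psi_i=\mathbb E_\mu(Ax)_i^2$. The gradient $u=\nabla_qF(p,t)$ has entries

$$
u_i=2\chi_i'\{R_i(Ax)_i-\mathbb E_\mu[R_i(Ax)_i]\}-2\chi_i(Ax)_i-(J^\top R)_i,
$$

where $\chi_i'=\partial_{q_i}\chi_i$. In these expectations $\tau_2$ is treated as a constant, and $u$ is centered for each value of $\tau_2$.

By the covariance formula for $c_i$ and (T4), the off-diagonal part of $J$ has norm $O(1)$ and entries $O(|A_{ij}|)$. The same formula gives $J_{ii}^2\lesssim\psi_i\lesssim\Lambda h_i^2$. By Lemma 4(1),

$$
y_i:=\Lambda h_i+\sup_{\tau_2}\big(|(Ax)_i|+|u_i|+|\partial_{\tau_2}u_i|\big)\qquad\text{satisfies}\qquad\|y_i\|_\ell\lesssim\Lambda^Ch_i.
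$$

*The remainder.* We claim that

$$
F(p',t)-F(p,t)\ge\langle u,p'-p\rangle-C\sum_iy_i(p_i'-p_i)^2. \tag{17}
$$

For the term $Q$, put $v=x(p')-x(p)$. Then $Q(p')-Q(p)=2\langle v,Ax\rangle+v^\top Av$. Each $x_i$ has bounded first and second derivatives, and $v^\top Av\ge-\sum_ih_iv_i^2$ because $A^+\succeq0$. The other terms of $F$ form a sum of $A_{ij}L_{ij}$ times functions of $(q_i,q_j)$ with bounded second derivatives, by Lemma 5(1). Their remainder is at most $C\sum_i\Lambda h_i^2(p_i'-p_i)^2$. This proves (17).

We have $p_i=\Psi(\mu_i,tL_{ii})$, where $\Psi$ and its first two derivatives are bounded. Therefore

$$
p'-p=a\circ(\mu'-\mu)+(t'-t)\dot p+\varepsilon,
$$

where $\dot p_i=\partial_t\Psi(\mu_i,tL_{ii})=O(L_{ii})$ and

$$
|\varepsilon_i|+(p_i'-p_i)^2\lesssim|\mu_i'-\mu_i|^{3/2}+(\Delta L_{ii})^{3/2}.
$$

Since $|\delta-\Pi\delta|^2\le\Lambda|\zeta'-\zeta|^2$, (8) gives $\sum_i(\mu_i'-\mu_i)^2/G_i=O_P(\Lambda\Delta^2N)$. By Hölder's inequality,

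$$
\sum_iy_i|\mu_i'-\mu_i|^{3/2}\le\Big(\sum_iy_i^4G_i^3\Big)^{1/4}\Big(\sum_i\frac{(\mu_i'-\mu_i)^2}{G_i}\Big)^{3/4}=O_P(\Lambda^C\Delta^{3/2}N).
$$

Similarly, $\sum_iy_i|\mu_i'-\mu_i|=O_P(\Lambda^C\Delta N)$. By (6), $\sum_iy_iL_{ii}=O_P(\Lambda^CN)$.

Let $u^0$ be the value of $u$ at $\tau=(t,t)$, so that $|u_i-u_i^0|\le\Delta y_i$. Substituting these bounds into (16) and (17) gives

$$
cN(t-t')\le O_P(\Lambda^C\sqrt N+\Lambda^C\Delta^{3/2}N)+\Delta|\langle u^0,\dot p\rangle|+|\langle\Pi(a\circ u^0),\delta\rangle|. \tag{18}
$$

*The first-order terms.* From here on, all coefficients are evaluated at $\tau=(t,t)$. For any $(\mu,t)$-measurable vector $w$,

$$
\big(\mathbb E_\mu\langle w,u^0\rangle^4\big)^{1/2}\lesssim\Lambda\Big\{\sum_iw_i^2(1+\psi_i)+\Lambda\max_iw_i^2\Big\}. \tag{19}
$$

For the two linear terms of $u^0$, this follows from Lemma 4(1) and the bounds on $J$. The quadratic term has discrete gradient of norm $\lesssim|w\circ Ax|+|w|$, so parts 2 and 4 of Lemma 4 apply.

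We have $\sum_i\psi_i\lesssim N$. Taking $w=\dot p$ in (19) therefore gives $\langle u^0,\dot p\rangle=O_P(\Lambda\sqrt N)$.

Next let $v=\Pi(a\circ u^0)$. Then $v_k=\langle w,u^0\rangle$ with $w=a\circ\Pi e_k$, and $\max_iw_i^2\le B\Pi_{kk}/\Lambda$ by (6). Put $\omega_i=\Lambda\sum_k\Pi_{ik}^2(\mathbb E_\mu G_k^2)^{1/2}$. By Cauchy–Schwarz and (19),

$$
\mathbb E_\mu\sum_kG_kv_k^2\lesssim\sum_i\omega_i(1+\psi_i).
$$

Here $\|\omega_i\|_\ell\lesssim\Lambda\Pi_{ii}\le B$, so $\sum_i\omega_i=O_P(N\Lambda^{1-\beta})$.

To bound $\sum_i\omega_i\psi_i$, take $\lambda=\Lambda^{(\beta-1)/2}$ and $\bar\omega=\lambda^{(\beta-1)/2}$. Apply Lemma 4(3) to the matrix $\operatorname{diag}(\sqrt{\omega_i}\,\mathbf 1\{\omega_i\le\bar\omega\})\,A\operatorname{diag}(\chi)$. This gives

$$
\sum_{i:\,\omega_i\le\bar\omega}\omega_i\psi_i\lesssim\lambda\sum_i\omega_i+\bar\omega\lambda^{1-\beta}N=o_P(N).
$$

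For the remaining indices use $\psi_i\lesssim\Lambda$. Their contribution has expectation at most

$$
C\Lambda\bar\omega^{1-\ell}\sum_i(\Lambda\Pi_{ii})^\ell\lesssim\Lambda\bar\omega^{1-\ell}N,
$$

which is $o(N)$ for large $\ell$. Hence $\sum_kG_kv_k^2=o_P(N)$, and (9) gives $\langle v,\delta\rangle=o_P(\Delta N)$.

Since $\Lambda^C\Delta^{1/2}=o_P(1)$, inequality (18) becomes $\Delta\le O_P(\Lambda^C/\sqrt N)+o_P(\Delta)$. This proves (10) and completes the proof of Theorem 3. ∎

### A.4 Proof of Proposition 1

All expectations in this proof are under $\pi$. Let $0\le F\le M$ be a function of $(t,\theta)$, and let $\mathcal E=\langle F,(I-S)F\rangle$. Put

$$
f=\mathbb E[F\mid t],\qquad g=\mathbb E[F\mid W],\qquad\bar g=\mathbb E[g\mid t],\qquad v=\operatorname{Var}(g\mid t).
$$

By assumption, $\mathbb E(F-g)^2\le3\mathcal E$ and $\mathbb E[(F-f)^2\mathbf 1_{\mathcal I}]\le3\mathcal E/\gamma$. Hence

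$$
\mathbb E[\{(f-\bar g)^2+v\}\mathbf 1_{\mathcal I}]=\mathbb E[(f-g)^2\mathbf 1_{\mathcal I}]\le12\mathcal E/\gamma.
$$

The Cramér–Rao inequality gives $|\bar g'|^2\le v\mathcal J$. So the squared oscillation of $\bar g$ on $\mathcal I$ is at most $\varrho\int_{\mathcal I}v\pi\le12\varrho\,\mathcal E/\gamma$. Comparing $F$ with the value of $\bar g$ at a point of $\mathcal I$ yields

$$
\operatorname{Var}F\le45(1+\varrho)\,\mathcal E/\gamma+M^2\pi(t\notin\mathcal I).
$$

The densities $F_k=d(\nu S^k)/d\pi$ take values in $[0,M]$. Since $S$ is positive semi-definite, $\operatorname{Var}F_{k+1}\le\operatorname{Var}F_k-\langle F_k,(I-S)F_k\rangle$. Iterate this inequality and use $\|\nu S^k-\pi\|_{TV}^2\le\operatorname{Var}F_k$. ∎

### A.5 Proof of Lemma 1

It suffices to construct estimators of $[t]$ from $(\theta,Y)$ and from $(z,Y)$. The projection is Lipschitz in $\log t$, so

$$
\mathbb E\big([t]-[|\theta|^2/d]\big)^2\lesssim\mathbb E\log^2(\chi_d^2/d)\lesssim1/d.
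$$

This proves the first claim.

For the second, put $w=Xz$ and $I_z=\operatorname{tr}K$, which diverges because $I_z\ge N$. The function $\phi(s)=\sum_iw_i\sigma(b_i+\sqrt s\,w_i)$ is increasing. On $\mathcal T$,

$$
\phi'\gtrsim\sum_iw_i^2e^{-C|w_i|}\ge|w|^4/G,\qquad G:=\sum_iw_i^2e^{C|w_i|},\qquad\|G\|_4\lesssim I_z.
$$

Given $(t,z)$, the variable $\langle w,Y\rangle$ has mean $\phi(t)$ and variance at most $|w|^2$. Let $\hat t\in\mathcal T$ minimize $|\phi(s)-\langle w,Y\rangle|$. Then

$$
\mathbb E[(\hat t-[t])^2\mid z]\lesssim G^2/|w|^6. \tag{20}
$$

Suppose first that $\|K\|\le I_z/16$. Concavity of the logarithm gives $\mathbb Ee^{-x|w|^2}\le(1+xI_z/8)^{-8}$. Integrating against $x^5\,dx$ gives $\mathbb E|w|^{-12}\lesssim I_z^{-6}$. By Cauchy–Schwarz, the expectation of (20) is $O(1/I_z)$.

Suppose now that $\|K\|>I_z/16$, and let $u$ be a unit top eigenvector of $K$. Put $\psi=\langle u,\sigma(\eta)-\sigma(b)\rangle$ and $\hat\psi=\langle u,Y-\sigma(b)\rangle$, so that $\mathbb E(\hat\psi-\psi)^2\le1$. Let $z_1$ be the coordinate of $z$ that corresponds to $u$. By Jensen's inequality,

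$$
\partial\psi/\partial z_1\ge\tfrac14\sqrt{t\|K\|}\,\exp\Big(-\sum_iu_i^2|\eta_i|\Big).
$$

We have $\|K\|u_i^2\le B$. So, on any bounded range of $z_1$, this derivative is at least $\sqrt{I_z}$ divided by an $O_P(1)$ variable that is independent of $z_1$. As $z_1$ is standard normal, it follows that $\sqrt{I_z}/|\psi|=O_P(1)$. Hence the event $\mathcal Y=\{|\hat\psi|\ge2x\sqrt{I_z}\}$, which depends only on $Y$, has probability close to one for small $x$ and large $n$.

When $t\le t_+$ we have $|\psi|\le\sqrt{t_+}\,|w|$. Redefine $\hat t=t_+$ on the event $\{\sqrt{t_+}\,|w|<x\sqrt{I_z}\}$. On the intersection of this event with $\mathcal Y$, an error requires $|\hat\psi-\psi|\ge x\sqrt{I_z}$, which has probability at most $1/(x^2I_z)$. Outside the event, (20) applies. Thus $\mathbb E[(\hat t-[t])^2\mathbf 1_{\mathcal Y}]\le C_x/I_z$, which proves the claim. ∎

### A.6 Proof of Theorems 1 and 2

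*Upper bounds.* On compact sets of $t$, the Fisher information of $(W,Y)$ is $O(I_W)$, where $I_W$ is as follows.

- For $W=\theta$, $I_W=d$.
- For $W=z$, $I_W=\operatorname{tr}K$, since the score is $\langle Xz,Y-\sigma(\eta)\rangle/(2\sqrt t)$.
- For the latent utilities, $I_W=N$, by Lemma 2 and data processing.

The quantity $\mathcal J(t)$ is the variance of the score given $(t,Y)$. So $\int_{\mathcal T}\mathcal J\pi=O_P(I_W)$.

Take $\mathcal I=[\bar t-x/\sqrt N,\ \bar t+x/\sqrt N]$. By Theorem 3(1), for large $x$ we have $M^2\pi(t\notin\mathcal I)<\epsilon^2/2$ with probability as close to one as desired. The same is true of the inclusion $\mathcal I\subset\mathcal T$, for large $\mathcal T$ and $n$. By Theorem 3(2),

$$
\varrho\le\Big(\inf_{\mathcal I}\pi\Big)^{-2}\int_{\mathcal T}\mathcal J\pi=O_P(I_W/N).
$$

Since $I_W\ge N$, Proposition 1 gives $T_{mix}=O_P\{I_W/(N\gamma_n)\}$, with $\gamma_n=1$ for exact updates. For $S_{\rm iw}$, both $W=\theta$ and $W=z$ are available.

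*Lower bounds.* Let $I_*$ equal $d$, $\operatorname{tr}K$ or their minimum, for $S_{\rm c}$, $S_{\rm nc}$ or $S_{\rm iw}$ respectively. Let $(t_k)$ be the variance component of the stationary chain, given $Y$.

An invariant update that leaves $W$ unchanged moves $[t]$ by at most $4\mathbb E_\pi\operatorname{Var}_\pi([t]\mid W)$ in mean square. Also $1-y^k\le k(1-y)$ on $[-1,1]$. As in [8], the spectral theorem and Lemma 1 give

$$
\mathbb E_\pi([t_k]-[t_0])^2\le k\,\mathbb E_\pi([t_1]-[t_0])^2=k\,O_P(1/I_*).
$$

The law $\nu=\pi(\cdot\mid t\le\bar t)$ is 2-warm. For any $x>0$,

$$
\|\nu S^k-\pi\|_{TV}\ge\frac12-2\,\mathbb P_\pi(t_0\le\bar t<t_k)\ge\frac12-2\pi\Big(|t-\bar t|\le\frac x{\sqrt N}\Big)-4\pi(t\notin\mathcal T)-\frac{kN}{x^2}\,O_P(1/I_*).
$$

Choose $x$ small, using Theorem 3(3), then $\mathcal T$ large, and then $c$ small. With probability as close to one as desired, the right side exceeds $\epsilon$ for all $k\le cI_*/N$. This proves the three lower bounds.

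Finally, $\|\nu-\pi\|_{TV}=1/2$, so $T_{mix}(S_{\rm u},\epsilon,M)\ge1$. ∎
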